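# When Is a Fixed Mixture Unbeatable? Exact Boundaries in Every Dimension and the Full Two-Source Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

When can no data schedule improve on the best fixed mixture? In shared-optimum quadratic learning, an exact answer was known for two mirror sources in the plane: balance is optimal at budget $B$ exactly when the orthogonal error mass satisfies $\varepsilon\ge e^{-2B\cos\phi}$. We prove the same boundary for any number of equiangular sources, at every acute angle, and find the exact gain just below it. Three phases always suffice for an improvement, but with three or more sources, two phases give none near the boundary. We then remove symmetry. For spectrally separated sources with independent couplings, in any dimension and with arbitrary initial moment and target, one matrix decides whether a mixture is globally optimal. For two noncommuting planar sources, the criterion needs no further hypothesis at interior weights. Finally, we solve the original two-source problem completely. Two phases are globally optimal at every budget, and the optimal risk has three explicit regimes.

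## 1 Introduction

A data schedule is useful only if it beats the best fixed mixture with the same budget. Anonymous (2026) settled this comparison for two mirror sources in a planar quadratic model. Suppose the sources meet at angle $\phi$, and the initial error has mass one along their bisector and mass $\varepsilon$ across it. Balanced mixing is then optimal among all measurable schedules if and only if $\varepsilon\ge e^{-2B\cos\phi}$. Below that value two phases improve on balance, and close to it they attain a determinant bound on the gain.

This theorem leaves three questions open. Its proof rests on a $2\times2$ Gram identity, so it says nothing about more sources or dimensions. It requires symmetric sources and an aligned initial error. It also leaves the optimum undetermined far below the boundary, where the reported upper and lower bounds differ by a factor of up to 3.98.

Our first result extends the boundary to $K$ equiangular sources in $K$ dimensions (Theorem 2). The threshold does not depend on $K$, but the number of phases needed to exploit it does. Our second result gives the principle behind the threshold (Theorem 3): under stated structural hypotheses, a statically optimal mixture is unbeatable exactly when its final error decouples into modes and slower modes retain at least as much error as faster ones. Our third result gives the two-source optimum for all parameters (Theorem 6).

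## 2 Related work

**Schedules and mixtures.** The model, the static comparison and the two-source boundary are due to Anonymous (2026). Lemma 8 is a matrix version of that paper's slow-column identity. We also reuse its Jensen argument, its determinant bound and its time-reversal duality. Mori et al. (2025) derive training protocols from necessary optimality conditions. Wen et al. (2026) optimize data schedules together with learning-rate schedules in a noisy quadratic model.

**Comparison with control results.** Ron et al. (2014) minimize a terminal quadratic cost for switched consensus systems started from one known vector. They give necessary conditions and, in the planar case, a class of sufficient controls based on Margaliot and Branicky (2009). Agrachev and Motta (2023) compute maximal Lyapunov exponents on $\mathrm{SL}_2(\mathbb R)$, an infinite-horizon problem. Second-order sufficient conditions for singular controls, as in Aronna et al. (2011), are local. Our sufficient conditions are global and hold at finite budgets.

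**Classical tools.** The three-phase perturbation is the second-variation test of Kelley (1964), written in the variables of Goh (1966). The passage from products of singular values to their sums is a standard majorization argument (Marshall et al., 2011). Comparing planar paths by their travel time is the classical clock-form method (Boscain and Piccoli, 2004).

## 3 Model and the static comparator

**Schedules and risk.** The sources are symmetric $n\times n$ matrices $G_1,\dots,G_K\succeq0$. A *mixture* is a convex combination of them. A *schedule* is a measurable choice of mixtures $G(t)=\sum_kp_k(t)G_k$ on $[0,B]$, with $B>0$. For an initial second moment $S\succeq0$ and a target $Q\succeq0$,

$$\Phi'=-G(t)\Phi,\qquad \Phi(0)=I,\qquad \mathcal R=\tfrac12\operatorname{tr}\big(Q\,\Phi(B)S\Phi(B)^\top\big).\tag{1}$$

We write $\Phi$ for $\Phi(B)$ when no time is indicated. A *phase* is an interval on which the mixture is constant. The infima of the risk over static mixtures, at most $j$ phases, and all schedules are $\mathcal R^*_{\rm stat}$, $\mathcal R^*_j$ and $\mathcal R^*_{\rm all}$. A mixture is *globally optimal* if its constant schedule attains $\mathcal R^*_{\rm all}$.

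**The equiangular family.** Let $n=K\ge2$. Take unit vectors $v_1,\dots,v_K$ with pairwise inner product $c=\cos\phi\in(0,1)$. Let $u$ be their normalized sum and $\Pi=I-uu^\top$. For $\rho,\varepsilon\ge0$, set

$$G_k=v_kv_k^\top+\rho I,\qquad S=uu^\top+\varepsilon\Pi,\qquad Q=I.\tag{2}$$

The case $K=2$ is the family of Anonymous (2026). Put

$$a=\frac{1+(K-1)c}{K},\qquad d=\frac{1-c}{K},\qquad r=\varepsilon e^{2cB}.$$

Then $a-d=c$, $v_k^\top u=\sqrt a$, and the balanced mixture is $\bar G=\rho I+a\,uu^\top+d\,\Pi$. The ridge $\rho$ multiplies every risk by $e^{-2\rho B}$.

**Proposition 1 (Best static mixture).** *In (2), balance minimizes static risk, and*
$$\mathcal R^*_{\rm stat}=\tfrac12e^{-2(\rho+a)B}\,[1+(K-1)r].$$

*Proof.* Every mixture has $u^\top Gu=\rho+a$ and $\operatorname{tr}(\Pi G)=(K-1)(\rho+d)$. For a unit vector $x$, Jensen's inequality gives $x^\top e^{-2BG}x\ge e^{-2Bx^\top Gx}$. Apply this to $u$ and to an orthonormal basis of $u^\perp$, then use convexity once more on the latter sum. Balance gives equality throughout. ∎

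## 4 The boundary and the gain for any number of sources

**Theorem 2 (Exact boundary for $K$ sources).** *Consider (2), with any $K\ge2$ and any acute $\phi$.*

*(i) Balanced mixing is globally optimal if and only if*
$$\boxed{\varepsilon\ge e^{-2B\cos\phi}.}$$
*Below this threshold, three phases beat every static mixture.*

*(ii) If $K\ge3$, there is $r_1<1$ such that $\mathcal R^*_3<\mathcal R^*_2=\mathcal R^*_{\rm stat}$ for all $r\in(r_1,1)$.*

*(iii) For $0<r\le1$,*
$$\frac{\mathcal R^*_{\rm stat}}{\mathcal R^*_{\rm all}}\le\frac{1+(K-1)r}{K\,r^{(K-1)/K}}.\tag{3}$$
*There is $r_0<1$ such that a schedule with finitely many phases gives equality whenever $r\in(r_0,1]$.*

The numbers $r_0,r_1$ may depend on $K,\phi,B$. At $r=1-\xi$, the optimal excess gain is $(K-1)\xi^2/(2K^2)+O(\xi^3)$.

**Why the bound covers every schedule.** With several slow directions, a schedule can accelerate one of them at the expense of the others. We show that it cannot accelerate the contraction of their joint volume. By Cramer's rule, this is a statement about $u^\top\Phi^{-1}u$. The inverse-transpose flow is a positive system, and two mean inequalities show that balance minimizes its growth (Lemma 10). A singular-value argument then turns the volume bound into a risk bound (Lemma 7).

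**Why two phases stop being enough.** Near the boundary, a useful perturbation must cancel two first-order effects. One couples $u$ to $u^\perp$, and the other makes the error anisotropic within $u^\perp$. The second effect is absent when $K=2$. When $K\ge3$, two phases cannot cancel both.

## 5 What replaces the boundary without symmetry?

Fix a mixture $G_*$ and work in an orthonormal basis in which $G_*=\operatorname{diag}(\lambda_1\le\dots\le\lambda_n)$. Define the *residual matrix*

$$M=\tilde S\tilde Q,\qquad \tilde S=ESE,\quad \tilde Q=EQE,\quad E=e^{-BG_*/2}.$$

The risk of $G_*$ is $\frac12\operatorname{tr}M$. If $S$ and $Q$ are diagonal, then $M_{ii}=Q_{ii}S_{ii}e^{-2\lambda_iB}$ is the weighted error left in mode $i$.

Write $X_{[l]}$ for the leading $l\times l$ block of $X$. Call a symmetric matrix *separated at $l$* if no eigenvalue of that block exceeds an eigenvalue of the complementary diagonal block. This places no restriction on the entries joining the two blocks. We use two hypotheses.

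- **(H1) Independent couplings.** For each $i<j$ there is a symmetric $D$ such that $G_*\pm D$ are mixtures, $D_{ij}=D_{ji}\ne0$, and all other off-diagonal entries of $D$ vanish.
- **(H2) Separation.** Every source is separated at every $l<n$; or $n=2$ and no mixture is a multiple of $I$.

For example, (H2) holds if every $\|G_k-G_*\|_{\rm op}$ is at most half the smallest eigenvalue gap of $G_*$.

**Theorem 3 (Ordered-residual criterion).** *Let $G_*$ have distinct eigenvalues and assume (H1) and (H2). For arbitrary $S,Q\succeq0$ and $B>0$, the following are equivalent.*

*(a) $G_*$ is globally optimal.*

*(b) No schedule with at most three phases beats $G_*$.*

*(c) The residual matrix satisfies*
$$\boxed{M=\operatorname{diag}(m_1\ge\dots\ge m_n),\qquad \operatorname{tr}(MG_k)\le\operatorname{tr}(MG_*)\ \text{ for all }k.}$$

*The implication (c)⇒(a) does not use (H1), and (b)⇒(c) does not use (H2).*

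For diagonal $M$, the trace inequalities are just the first-order conditions for a static optimum. They hold automatically when the sources share their diagonal. If, in addition, $Q=I$ and $S=\operatorname{diag}(s_i)$, the boundary is the chain of inequalities
$$s_l\ge s_{l+1}\,e^{-2B(\lambda_{l+1}-\lambda_l)},\qquad l=1,\dots,n-1.$$

**Corollary 4 (Two arbitrary planar sources).** *Let $G_1,G_2\succeq0$ be noncommuting $2\times2$ matrices, let $S,Q\succeq0$, and let $0<p<1$. The mixture $G_*=pG_1+(1-p)G_2$ is globally optimal if and only if $M=\operatorname{diag}(m_1\ge m_2)$ and $\operatorname{tr}(M(G_1-G_2))=0$.*

*Proof.* If a mixture were scalar, or if $G_1-G_2$ were diagonal in the eigenbasis of $G_*$, the sources would commute. Hence $G_*$ has distinct eigenvalues, and (H1) and (H2) hold. Since $0<p<1$, the two trace inequalities amount to the stated equality. ∎

This contains the exact boundaries in Theorems 2 and 7 of Anonymous (2026). It also covers unequal strengths, cross moments and rotated targets of any size.

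**Separation is a real restriction.** It cannot be omitted in three dimensions. Put $F_{ij}=e_ie_j^\top+e_je_i^\top$ and $\Lambda=\operatorname{diag}(0,1,2)$. For $h,L>0$, take the six sources
$$G_*\pm hF_{23},\qquad G_*\pm LF_{12},\qquad G_*\pm LF_{13},\qquad\text{where }G_*=\Lambda+(h+L)I.$$
Let $Q=I$ and $S=e^{2B\Lambda}\operatorname{diag}(2,1,1)$. Then (H1) and (c) hold. The sources are all separated at $l=1$ exactly when $h\le\sqrt2$.

**Proposition 5 (Sharpness of separation).** *In this example, $G_*$ is globally optimal for every $L$ if and only if $h\le\sqrt2$.*

## 6 The optimal curriculum for two sources

Return to the sources in (2) with $K=2$, using the orthonormal basis $(u,v)$. For $0\le\varepsilon<1$, put

$$L=\frac{1-\varepsilon}{2},\qquad \alpha=a+\varepsilon d,\qquad \beta=d+\varepsilon a,\qquad \ell=\frac{L}{2c},\qquad T_1=\sqrt{\varepsilon+\ell^2},$$

$$B_*=\log\frac{(T_1+\ell)(T_1-\ell\cos2\phi)}{\beta\sqrt\varepsilon},\qquad B_{\rm stop}=\frac{\log(1/\varepsilon)}{2c}.$$

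Both budgets are infinite at $\varepsilon=0$. Otherwise $0<B_*<B_{\rm stop}$. Define

$$F(x)=c^2(\beta+\alpha e^{-2B})+\sin^2\phi\left[\alpha x^2-2cLx+e^{-2B}\Big(\frac{2cL}{x}+\frac{\beta}{x^2}\Big)\right].$$

Its minimizer $x_*$ on $(0,\infty)$ is the unique positive root of $\alpha x^4-cLx^3=e^{-2B}(cLx+\beta)$.

**Theorem 6 (Exact two-source optimum).**

*(i) For any $S,Q\succeq0$, at least one of which is diagonal, two phases attain $\mathcal R^*_{\rm all}$.*

*(ii) For $S,Q$ as in (2) and $0\le\varepsilon<1$,*
$$\boxed{\mathcal R^*_{\rm all}=\begin{cases}\frac12e^{-2\rho B}F(x_*),&B<B_*,\\[2pt] \sqrt\varepsilon\,e^{-(1+2\rho)B},&B_*\le B\le B_{\rm stop},\\[2pt] \mathcal R^*_{\rm stat},&B\ge B_{\rm stop}.\end{cases}}$$
*In the first regime it is optimal to use one source for time $\log(1/x_*)$ and then the other. The determinant bound $\sqrt\varepsilon\,e^{-(1+2\rho)B}$ is attained only in the middle regime.*

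For $\varepsilon\ge1$, balance is optimal at every budget by Theorem 2.

**Why one switch suffices.** The traceless part of the rescaled second moment is a point in a plane. Each mixture moves it along a straight line, at a speed that grows with its distance from the origin. Every path can therefore be compared with a faster and a slower path, each having two segments. Interpolating between them recovers the prescribed budget.

**The gap is closed.** At $\phi=65^\circ$, $B=8$, $\varepsilon=0$, Anonymous (2026) bracketed the optimal gain between 25.46 and 101.40. Theorem 6 gives 25.46 to two decimals. At $\phi=45^\circ$, $B=2$, that paper certified attainment of the determinant bound for $r\in[7/8,1]$. The exact interval is $[r_0,1]$, where solving $B_*=2$ gives $r_0\approx0.78$.

## 7 Interpretation and limitations

For equiangular sources, the budget after which ordering has no value does not depend on their number. Planners should still treat two sources as a special case. There, searching over one switch loses nothing under the conditions of Theorem 6. With three sources, the same search can find no improvement although one exists.

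Theorem 3 does not classify all source families, and Corollary 4 does not cover pure-source optima. For $K\ge3$, we do not determine the optimal risk far below the boundary. All results concern deterministic flow and schedules chosen before the initial error is drawn.

## References

A. A. Agrachev and M. Motta. Lyapunov exponents of linear switched systems. arXiv:2312.11317, 2023.

Anonymous. When does training order buy compute? Exact boundaries and robust gain guarantees. Submitted to ICLR 2027, 2026.

M. S. Aronna, J. F. Bonnans, A. V. Dmitruk, and P. A. Lotito. Quadratic order conditions for bang-singular extremals. arXiv:1107.0161, 2011.

U. Boscain and B. Piccoli. *Optimal Syntheses for Control Systems on 2-D Manifolds*. Springer, 2004.

B. S. Goh. Necessary conditions for singular extremals involving multiple control variables. *SIAM Journal on Control*, 4, 1966.

H. J. Kelley. A second variation test for singular extremals. *AIAA Journal*, 2, 1964.

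M. Margaliot and M. S. Branicky. Nice reachability for planar bilinear control systems with applications to planar linear switched systems. *IEEE Transactions on Automatic Control*, 54, 2009.

A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

F. Mori, S. Sarao Mannelli, and F. Mignacco. Optimal protocols for continual learning via statistical physics and control theory. ICLR, 2025.

O. Ron, M. Margaliot, and M. S. Branicky. Switching between linear consensus protocols: A variational approach. arXiv:1407.2399, 2014.

H. Wen, K. Luo, T. Yan, W. Chen, and K. Lyu. Data schedules and learning rate schedules should be designed together. arXiv:2610.29348, 2026.

## Guide to the proofs

| Claim | Ingredients and location |
|---|---|
| Sufficiency in Theorems 2(i) and 3 | Bounds on principal minors; Appendix A |
| Necessity in Theorems 2(i) and 3; Proposition 5 | Explicit perturbations; Appendix B |
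| Theorem 2(ii) and (iii) | Expansion at the boundary; Appendix C |
| Theorem 6 | Planar travel times; Appendix D |

Differential identities hold almost everywhere, and all functions being differentiated are absolutely continuous.

## A Lower bounds for arbitrary schedules

Call an index $l$ *safe* if every schedule satisfies

$$\det\Phi_{[l]}\ge\exp\Big(-\int_0^B\operatorname{tr}G(t)_{[l]}\,dt\Big).\tag{4}$$

The index $n$ is safe by Liouville's formula.

**Lemma 7 (From minors to risk).** *Assume condition (c) of Theorem 3, allowing repeated eigenvalues of $G_*$. If every $l<n$ with $m_l>m_{l+1}$ is safe, then $G_*$ is globally optimal.*

*Proof.* Since $M=\tilde S\tilde Q$ is symmetric, $\tilde S$ and $\tilde Q$ commute with each other and with $M$. In particular, $m_i\ge0$. Put $m_{n+1}=0$, and call $l$ a *drop* if $m_l>m_{l+1}$.

At a drop, $\operatorname{span}(e_1,\dots,e_l)$ is a sum of eigenspaces of $M$. Hence $\tilde S,\tilde Q$ are block diagonal at $l$, and so are $S,Q$.

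Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $Q^{1/2}\Phi S^{1/2}$. An $l\times l$ minor is at most $\sigma_1\cdots\sigma_l$ in absolute value. At a drop, (4) therefore gives

$$\prod_{i\le l}\sigma_i^2\ge\det Q_{[l]}\det S_{[l]}\,(\det\Phi_{[l]})^2\ge\Big(\prod_{i\le l}m_i\Big)\exp\Big(-2\int_0^B\operatorname{tr}(G-G_*)_{[l]}\,dt\Big).$$

In particular, $\sigma_i>0$ whenever $m_i>0$. Using $x\ge1+\log x$ and summing by parts,

$$\begin{aligned}2\mathcal R=\sum_i\sigma_i^2&\ge\operatorname{tr}M+\sum_{l\text{ a drop}}(m_l-m_{l+1})\sum_{i\le l}\log\frac{\sigma_i^2}{m_i}\\&\ge\operatorname{tr}M-2\int_0^B\operatorname{tr}\big(M(G-G_*)\big)\,dt\ \ge\ \operatorname{tr}M.\qquad∎\end{aligned}$$

**Lemma 8 (Separated blocks).** *If every source is separated at $l$, then $l$ is safe.*

*Proof.* Write $G(t)=\begin{pmatrix}A&C^\top\\C&A_1\end{pmatrix}$. The largest eigenvalue is convex and the smallest is concave, so $A\preceq\mu I$ and $A_1\succeq\mu I$ for some $\mu=\mu(t)$.

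Split the first $l$ columns of $\Phi(t)$ into an upper block $Y$ and a lower block $X$. Put $W=Y^\top Y-X^\top X$, so that $W(0)=I$. The terms containing $C$ cancel in
$$W'=-2Y^\top AY+2X^\top A_1X.$$

While $W\succ0$, the block $Y$ is invertible. Since $W\preceq Y^\top Y$, the matrix $P=YW^{-1}Y^\top-I$ is positive semidefinite. Also $\operatorname{tr}P=\operatorname{tr}(XW^{-1}X^\top)$. Hence

$$(\log\det W)'=-2\operatorname{tr}A-2\operatorname{tr}(AP)+2\operatorname{tr}(A_1XW^{-1}X^\top)\ge-2\operatorname{tr}A.$$

Thus $\det W$ stays bounded away from zero, and $W\succ0$ on all of $[0,B]$. Finally, $(\det Y)^2\ge\det W$, and $\det Y>0$ by continuity. ∎

**Lemma 9 (The plane).** *Let $n=2$ and $\lambda_1<\lambda_2$. If no mixture is scalar, then $l=1$ is safe.*

*Proof.* For a mixture $G$, put $g=G_{22}-G_{11}$ and $z=G_{12}$. The pairs $(g,z)$ form a compact convex set that omits the origin, so some linear form is positive on it. Evaluating at $G_*$ shows that the coefficient of $g$ is positive. Hence $g-\theta z\ge0$ for some fixed $\theta$ and all mixtures.

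Let $(y,x)$ be the first column of $\Phi(t)$. Put $\kappa=x/y$ and $q(\kappa)=1+\theta\kappa-\kappa^2$. While $y>0$,
$$(\log y)'=-G_{11}-z\kappa,\qquad \kappa'=-zq(\kappa)-(g-\theta z)\kappa.$$

On the bounded interval $J\ni0$ where $q>0$, define $\psi(\kappa)=\int_0^\kappa s\,ds/q(s)$. This function is nonnegative and tends to infinity at both ends of $J$. While $\kappa\in J$, we have $\frac d{dt}\psi(\kappa)\le-z\kappa$, so
$$0\le\psi(\kappa(t))\le\log y(t)+\int_0^tG_{11}\,ds.$$

The right side is bounded above on $[0,B]$. Therefore $\kappa$ stays in a compact subset of $J$, $y$ stays bounded away from zero, and the inequality holds up to time $B$. This is (4). ∎

Lemmas 7–9 prove (c)⇒(a) in Theorem 3. Equiangular sources need a different argument, because they are not separated at $K-1$ when $a<1/2$.

**Lemma 10 (Equiangular sources).** *In (2), every schedule satisfies $u^\top\Phi^{-1}u\ge e^{(\rho+a)B}$. Equality requires balance almost everywhere.*

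*Proof.* We may take $\rho=0$. The vector $x(t)=\Phi(t)^{-\top}u$ satisfies $x'=Gx$. Put $y_k=v_k^\top x/\sqrt a$, and let $\bar y$ be their average. Then $\bar y=u^\top x$, $y_k(0)=1$, and
$$y_k'=(1-c)p_ky_k+c\sum_jp_jy_j,\qquad \bar y'=a\sum_jp_jy_j.$$

All coefficients are nonnegative, so $y_k\ge1$. The inequality $\sum_k1/y_k\ge K/\bar y$ gives
$$\Big(\sum_k\log y_k\Big)'=1-c+c\Big(\sum_jp_jy_j\Big)\sum_k\frac1{y_k}\ \ge\ 1-c+\frac{cK}{a}(\log\bar y)'.$$

Integrate, and use $\sum_k\log y_k\le K\log\bar y$. Since $K(1-c/a)=(1-c)/a$, we obtain $\log\bar y(B)\ge aB$.

Equality forces all $y_k$ to agree at all times. Their differential equations then force all $p_k$ to agree almost everywhere. ∎

*Sufficiency in Theorem 2(i).* Take $G_*=\bar G$ and an orthonormal basis ending in $u$. Then
$$M=e^{-2(\rho+a)B}\operatorname{diag}(r,\dots,r,1),$$
and $\operatorname{tr}(MG_k)$ does not depend on $k$. Thus (c) holds for $r\ge1$, and the only possible drop below $K$ is $K-1$. Cramer's rule gives $\det\Phi_{[K-1]}=\det\Phi\cdot u^\top\Phi^{-1}u$. By Liouville's formula and Lemma 10, this index is safe. Apply Lemma 7. ∎

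## B Schedules that improve on a mixture

Write $X^{(s)}=e^{sG_*}Xe^{-sG_*}$ and $\|V\|_1=\int_0^B\|V(t)\|\,dt$. Suppose $\Psi'=-(G_*+V(t))\Psi$ and $\Psi(0)=I$, where $V$ need not be symmetric. Iterating variation of constants gives

$$\Psi(B)e^{BG_*}=I-\int_0^BV(t)^{(t-B)}dt+\iint_{s<t}V(t)^{(t-B)}V(s)^{(s-B)}\,ds\,dt+O(\|V\|_1^3).\tag{5}$$

Consequently,

$$\tfrac12\operatorname{tr}\big(Q\Psi(B)S\Psi(B)^\top\big)=\tfrac12\operatorname{tr}M-\int_0^B\operatorname{tr}\big(MV(t)^{(t-B/2)}\big)dt+O(\|V\|_1^2).\tag{6}$$

If $M$ is diagonal, the integrand is simply $\operatorname{tr}(MV(t))$.

We also use Goh's change of variables. Let $G(t)=G_*+Y'(t)$, where $Y$ is Lipschitz, vanishes at $0$ and $B$, and commutes with $Y'$. Then $\Psi=e^Y\Phi$ satisfies $\Psi(B)=\Phi(B)$ and solves the equation above with

$$V=e^YG_*e^{-Y}-G_*=[Y,G_*]+\tfrac12[Y,[Y,G_*]]+O(\|Y\|^3).\tag{7}$$

**Lemma 11 (Three-phase test).** *Let $M=\operatorname{diag}(m_i)$, and let $G_*\pm D$ be mixtures. Use $G_*+D$ for time $\delta$, then $G_*-D$ for time $\delta$, then $G_*$. The risk is*
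$$\tfrac12\operatorname{tr}M+\tfrac23\delta^3\sum_{i<j}D_{ij}^2(\lambda_j-\lambda_i)(m_i-m_j)+O(\delta^4).$$

*Proof.* Here $Y=y(t)D$, where $y$ is a tent of height $\delta$ on $[0,2\delta]$. Thus $\|V\|_1=O(\delta^2)$, $\int y^2=2\delta^3/3$, and $\int y^3=O(\delta^4)$. The matrix $[D,G_*]$ has zero diagonal, while
$$[D,[D,G_*]]_{ii}=2\sum_jD_{ij}^2(\lambda_i-\lambda_j).$$
Substitute (7) into (6). ∎

*Necessity in Theorem 2(i).* Take $D=(G_1-G_2)/K$. The sum in Lemma 11 equals $c\,\|\Pi Du\|^2e^{-2(\rho+a)B}(r-1)$, and $\Pi Du\ne0$. For $r<1$ and small $\delta$, the schedule beats balance. By Proposition 1, it beats every static mixture. ∎

*Completion of Theorem 3.* The implication (a)⇒(b) is immediate. Assume (b), and take $D$ from (H1) for a pair $i<j$. Then
$$\operatorname{tr}(MD^{(s)})=\text{constant}+D_{ij}\big(M_{ji}e^{s(\lambda_i-\lambda_j)}+M_{ij}e^{s(\lambda_j-\lambda_i)}\big).$$

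If $M_{ij}$ or $M_{ji}$ is nonzero, this function is not identically zero on $[-B/2,B/2]$. Its integral over some initial subinterval is then nonzero. By (6), adding a small multiple of $D$ with the appropriate sign during that first phase lowers the risk. Hence $M$ is diagonal.

Lemma 11 with the same $D$ now gives $m_i\ge m_j$. Finally, (6) applied to the static mixture $G_*+\eta(G_k-G_*)$, with $\eta\downarrow0$, gives the trace inequalities. ∎

*Proof of Proposition 5.* The only drop below $n$ is $l=1$, so Lemmas 7 and 8 cover $h\le\sqrt2$.

Let $h>\sqrt2$. Remove the ridge, which only rescales all risks, so that $G_*=\Lambda$ and $M=\operatorname{diag}(2,1,1)$. The matrix $H=\Lambda+hF_{23}$ has a unit eigenvector $f\perp e_1$ with eigenvalue $\mu=(3-\sqrt{1+4h^2})/2<0$. Put $F=e_1f^\top+fe_1^\top$. Both $\Lambda\pm LF/2$ are mixtures, because $|f_2|+|f_3|\le2$.

Use $\Lambda+LF/2$ for time $2/L$, then $H$ for time $\delta$, then $\Lambda-LF/2$ for time $2/L$, and then $\Lambda$. As $L\to\infty$, the transition tends to $e^{-(B-\delta)\Lambda}e^Fe^{-\delta H}e^{-F}$. By (6), the corresponding change in risk is
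$$-\delta\operatorname{tr}\big(M(e^FHe^{-F}-\Lambda)\big)+O(\delta^2)=\delta\mu\sinh^2(1)+O(\delta^2).$$
Here we used $\operatorname{tr}H=\operatorname{tr}\Lambda$ and $e^{\pm F}e_1=e_1\cosh1\pm f\sinh1$. Choose $\delta$ small and then $L$ large. ∎

## C Just below the boundary

Take $\rho=0$ and $G_*=\bar G$. Put $N=\Phi e^{B\bar G}$. Then $\det N=1$ and

$$2e^{2aB}\mathcal R=\operatorname{tr}\big(N(uu^\top+r\Pi)N^\top\big).\tag{8}$$

The vectors $w_k=\Pi v_k$ form a regular simplex in $u^\perp$, with $\|w_k\|^2=(K-1)d$ and $w_j^\top w_k=-d$ for $j\ne k$. Let $\mathcal L$ be the space of matrices $D=\sum_k\delta_kG_k$ with $\sum_k\delta_k=0$. For such $D$, put
$$z(D)=Du=\sqrt a\sum_k\delta_kw_k.$$
The map $z:\mathcal L\to u^\perp$ is an isomorphism. Moreover, $\operatorname{tr}(\Pi D)=0$ and, with $z=z(D)$,

$$D^{(s)}=\Pi D\Pi+e^{-cs}zu^\top+e^{cs}uz^\top.\tag{9}$$

Since $w_j^\top Dw_j=d^2K(K-2)\delta_j$, the map $D\mapsto\Pi D\Pi$ is injective on $\mathcal L$ when $K\ge3$.

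### C.1 Two phases fail: proof of Theorem 2(ii)

Describe a two-phase schedule by its switch time $\tau\in[0,B]$ and the integrals $D_1,D_2\in\mathcal L$ of $G(t)-\bar G$ over its phases. The feasible triples form a compact set, on which $N$ is continuous. Write $|D|=\|D_1\|+\|D_2\|$, and put
$$f=\|N\|_F^2-K,\qquad g=\|N\Pi\|_F^2-(K-1).$$
By (8),
$$2e^{2aB}(\mathcal R-\mathcal R^*_{\rm stat})=f-(1-r)g.$$
It suffices to prove $|g|\le C|D|^2$ and $f\ge C^{-1}|D|^2$ for a constant $C$ independent of $r$.

By (5), $N=I+N_1+O(|D|^2)$, where $N_1$ is linear in $(D_1,D_2)$. Equation (9) gives $\operatorname{tr}(\Pi N_1)=0$, which proves the bound on $g$. It also shows that $-\frac12(N_1+N_1^\top)$ has the blocks
$$\Pi(D_1+D_2)\Pi\qquad\text{and}\qquad\kappa_1z(D_1)+\kappa_2z(D_2).$$

Here $\kappa_j$ is the average of $\cosh(c(B-t))$ over phase $j$, taken to be the endpoint value for an empty phase. These averages are continuous in $\tau$, and $\kappa_1>\kappa_2$ for every $\tau\in[0,B]$. If both blocks vanish, then $D_2=-D_1$ and hence $D_1=0$. By compactness, $\|N_1+N_1^\top\|_F$ is at least a constant multiple of $|D|$, uniformly in $\tau$.

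The matrix $H=\log(NN^\top)$ is traceless and equals $N_1+N_1^\top+O(|D|^2)$. Thus
$$f=\operatorname{tr}e^H-K=\tfrac12\|N_1+N_1^\top\|_F^2+O(|D|^3),$$
which gives the required bound on $f$ for small $|D|$.

Finally, $f\ge0$ by the arithmetic–geometric mean inequality, with equality only if $N$ is orthogonal. In that case
$$u^\top\Phi^{-1}u=e^{aB}u^\top N^\top u\le e^{aB},$$
so Lemma 10 forces $D_1=D_2=0$. Compactness now extends the bound on $f$ to all feasible triples. Hence $\mathcal R^*_2=\mathcal R^*_{\rm stat}$ for $r$ close to one. Part (i) gives $\mathcal R^*_3<\mathcal R^*_{\rm stat}$. ∎

### C.2 The ceiling is attained: proof of Theorem 2(iii)

The arithmetic–geometric mean inequality bounds (8) below by $Kr^{(K-1)/K}$. This proves (3). Put $r=e^{-\gamma^2}$ and $\Pi_0=\Pi-\frac{K-1}{K}I$. Equality holds exactly when the traceless symmetric matrix
$$H=\log\big(Ne^{-\gamma^2\Pi_0}N^\top\big)$$
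vanishes. We solve $H=0$ for all small $\gamma$.

**The schedule.** Choose disjoint subintervals of $(0,B)$, one for each pair $\nu=\{j,k\}$ with $j<k$, and one more. On the interval for $\nu$, take a nonzero continuous piecewise linear function $y_\nu$, supported there, with
$$\int y_\nu e^{ct}dt=\int y_\nu e^{-ct}dt=0.$$
On the extra interval take a nonnegative tent $y_0$. Put $D_\nu=G_j-G_k$ and $z_\nu=z(D_\nu)$. For real parameters $x_\nu$ and $D\in\mathcal L$, use $G=\bar G+Y'$ with
$$Y=\gamma\sum_\nu x_\nu y_\nu D_\nu+\gamma^2y_0D.$$
For bounded $(x,D)$ and small $\gamma$, this is a schedule with finitely many phases. The supports are disjoint, so (7) applies.

**The expansion.** By (9), with $z=z(D)$,
$$C_D(t):=[D,\bar G]^{(t-B)}=c\big(e^{c(B-t)}zu^\top-e^{-c(B-t)}uz^\top\big).$$
Hence $\int y_\nu C_{D_\nu}=0$. In (5), this removes the term of order $\gamma$ and the order-$\gamma^2$ products between different intervals. Thus $N=I+\gamma^2N_2+O(\gamma^3)$, where
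$$N_2=-\int y_0C_D\,dt+\sum_\nu x_\nu^2T_\nu,$$
$$T_\nu=\iint_{s<t}y_\nu(t)y_\nu(s)C_{D_\nu}(t)C_{D_\nu}(s)\,ds\,dt-\tfrac12\int y_\nu^2\,[D_\nu,[D_\nu,\bar G]]^{(t-B)}dt.$$

Direct multiplication gives
$$\Pi C_D(t)C_D(s)\Pi=-c^2e^{-c(t-s)}zz^\top,\qquad \Pi[D,[D,\bar G]]\Pi=-2c\,zz^\top.$$
Therefore $\Pi T_\nu\Pi=\kappa_\nu z_\nu z_\nu^\top$. Young's convolution inequality shows that
$$\kappa_\nu=c\int y_\nu^2-c^2\iint_{s<t}e^{-c(t-s)}y_\nu(t)y_\nu(s)\ \ge\ ce^{-cB}\int y_\nu^2>0.$$

**Solving the equations.** The matrix $H$ is analytic in $(\gamma,x,D)$ and is $O(\gamma^2)$. So $H/\gamma^2$ extends analytically to $\gamma=0$, with value $H_0=N_2+N_2^\top-\Pi_0$. A traceless symmetric matrix is determined by the two blocks below:

$$\Pi H_0\Pi=2\sum_\nu\kappa_\nu x_\nu^2z_\nu z_\nu^\top-\frac{\Pi}{K},$$
$$\Pi H_0u=-2c\Big(\int y_0\sinh(c(B-t))\,dt\Big)z(D)+\text{a quadratic function of }x.$$

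Identify $u^\perp$ isometrically with the sum-zero vectors in $\mathbb R^K$, so that each $z_\nu$ is a fixed multiple of $e_j-e_k$. The $\binom K2$ matrices $z_\nu z_\nu^\top$ then form a basis of the symmetric operators on $u^\perp$, and their sum is a positive multiple of $\Pi$.

The first block therefore vanishes for some $x$ with all $x_\nu>0$. The second vanishes for a unique $D$. At this solution, the Jacobian in $(x,D)$ is block triangular with invertible diagonal blocks. The implicit function theorem gives $H=0$ for all small $\gamma$. ∎

## D The two-source optimum

**Reduction to paths.** In the basis $(u,v)$, the mixtures are
$$G=(\rho+\tfrac12)I+\tfrac12\begin{pmatrix}c&w\\w&-c\end{pmatrix},\qquad|w|\le\sin\phi.$$
Write
$$e^{(1+2\rho)t}\,\Phi(t)S\Phi(t)^\top=\begin{pmatrix}T-X&-Y\\-Y&T+X\end{pmatrix}.$$
Its determinant is the constant $\Delta=\det S$. Differentiation gives

$$X'=cT,\qquad Y'=wT,\qquad T'=cX+wY,\qquad T=\sqrt{\Delta+X^2+Y^2}.\tag{10}$$

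Assume $\Delta>0$, and put $h=\tan\phi$. By (10), schedules correspond exactly to $h$-Lipschitz graphs $Y(X)$, starting at the point $(X_0,Y_0)$ determined by $S$, whose travel time

$$\int_{X_0}^{X_1}\frac{dX}{c\sqrt{\Delta+X^2+Y(X)^2}}\tag{11}$$

equals $B$. Straight segments are phases, and the slopes $\pm h$ are the pure sources. For $Q=\operatorname{diag}(q_1,q_2)$, the risk is
$$\tfrac12e^{-(1+2\rho)B}\big[(q_1+q_2)T-(q_1-q_2)X\big],$$
evaluated at the endpoint $(X_1,Y_1)$. At fixed $X_1$, it is nondecreasing in $|Y_1|$.

*Proof of Theorem 6(i).* Let $Q$ be diagonal and $\Delta>0$. By reflection we may assume $Y_0\ge0$. Replacing $Y$ by $|Y|$ preserves admissibility, travel time and risk, so we may also assume $Y\ge0$. Then $Y_-\le Y\le Y_+$, where
$$Y_-(X)=\max\{0,\ Y_0-h(X-X_0)\},$$
$$Y_+(X)=\min\{Y_0+h(X-X_0),\ Y_1+h(X_1-X)\}.$$
By (11), $Y_+$ takes time at most $B$, and $Y_-$ takes time at least $B$.

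Consider all graphs from $(X_0,Y_0)$ with one corner $(X_c,Y_c)$ and endpoint $(X_1,y)$, subject to
$$|Y_c-Y_0|\le h(X_c-X_0),\qquad |y-Y_c|\le h(X_1-X_c),\qquad 0\le y\le Y_1.$$
This parameter set is convex and contains $Y_-$ and $Y_+$. The travel time is continuous on it, so some member takes time exactly $B$. That member has at most two phases and no greater risk than the original schedule. The two-phase class is compact, so its infimum is attained.

The risk is Lipschitz in $S$, uniformly over schedules, so the case $\Delta=0$ follows by continuity. Finally, reversing a schedule transposes $\Phi$, which exchanges the roles of $S$ and $Q$. This covers diagonal $S$. ∎

*Proof of Theorem 6(ii).* First let $\varepsilon>0$. The path starts at $(-L,0)$, and the risk is $e^{-(1+2\rho)B}\sqrt{\varepsilon+X_1^2+Y_1^2}$. Thus the determinant bound is attained exactly when the path ends at the origin.

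**The middle regime.** The slowest path to the origin follows the axis. It takes time $c^{-1}\operatorname{arsinh}(L/\sqrt\varepsilon)=B_{\rm stop}$. The fastest path is $Y_+$, with corner $(-L/2,hL/2)$. Both of its segments have length $\ell$, and $T=T_1$ at the corner.

On a pure segment with unit direction $(c,w)$, equation (10) shows that $T+cX+wY$ grows as $e^t$. On the first segment this quantity goes from $\beta$ to $T_1+\ell-cL=T_1-\ell\cos2\phi$. On the second it goes from $T_1-\ell$ to $\sqrt\varepsilon$. Since $(T_1-\ell)(T_1+\ell)=\varepsilon$, the total time is $B_*$.

Lowering the corner continuously to the axis produces every travel time in $[B_*,B_{\rm stop}]$, and no other time is possible. The regime $B\ge B_{\rm stop}$ is Theorem 2(i).

**Short budgets.** Let $B<B_*$. For an endpoint $Z$ in the convex cone $\{0\le Y\le h(X+L)\}$, let $t_+(Z)$ be the travel time of the graph $Y_+$ ending at $Z$. This function is continuous, and the cone contains the origin.

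After replacing $Y$ by $|Y|$, any schedule has an endpoint $Z_1$ with $t_+(Z_1)\le B<t_+(0)$. Hence $t_+(\theta Z_1)=B$ for some $\theta\in(0,1]$. The corresponding schedule uses one pure source and then the other, and its risk is no greater. By symmetry, the order of the sources is immaterial.

The same conclusion holds at $\varepsilon=0$ by continuity, because $B_*\to\infty$ as $\varepsilon\downarrow0$.

**The switch time.** Use coordinates in which $v_1=(1,0)$ and $v_2=(c,\sin\phi)$. Then
$$S=\begin{pmatrix}\alpha&L\sin\phi\\L\sin\phi&\beta\end{pmatrix}.$$
Apart from the ridge, using source 1 for time $\log(1/x)$ multiplies the first coordinate by $x$. Source 2 then multiplies the component along $v_2$ by $e^{-B}/x$ and leaves the perpendicular component unchanged. Adding the two second moments gives $2e^{2\rho B}\mathcal R=F(x)$ for $x\in[e^{-B},1]$.

The function $F$ is strictly convex on $(0,\infty)$, and $F'(x)$ has the sign of
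$$\alpha x^4-cLx^3-e^{-2B}(cLx+\beta).$$
Since $\alpha-\beta=2cL$, this polynomial equals $x^2(x-1)(\alpha x+\beta)<0$ at $x=e^{-B}$. It equals $\frac12(1+\varepsilon)(1-e^{-2B})>0$ at $x=1$. Its unique positive root $x_*$ is therefore feasible and minimizes the risk. ∎

**The attainment interval.** Scaling the fastest path by $1/L$ shows that $B_*$ is the integral of $(\varepsilon/L^2+|Z|^2)^{-1/2}$ along a fixed curve. It therefore decreases strictly from $\infty$ to $0$ as $\varepsilon$ increases from $0$ to $1$. At each budget, the positive values of $r$ for which the determinant bound is attained form a single interval $[r_0,1]$, whose left endpoint solves $B_*=B$.
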